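\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\br}{\mathbf r}
\newcommand{\bs}{\bm\sigma}
\newcommand{\bx}{\mathbf x}
\newcommand{\bw}{\mathbf w}
\newcommand{\bp}{\mathbf p}
\newcommand{\bl}{\mathbf l}
\newcommand{\bi}{\mathbf i}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Online Aggregation of Unbounded Losses\\ without the Global Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual regret bounds for unbounded losses contain the largest loss range over all
experts and all steps. A single outlier therefore spoils the guarantee for every
comparator. We determine what can replace this term.
(1) With $N$ experts and $T$ steps, the bound can be expressed through the excess losses
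with respect to the comparator alone. The price is the sum of the $K$ largest of them,
where $K=\sqrt{2(N-1)T}+N$. Conversely, every attainable bound that is a symmetric norm
of these excess losses dominates such a sum with $K=\sqrt{2(N-1)T}-N$.
(2) If the bound may also use the ranges at the steps where the comparator is active,
the optimal $K$ has order $\sqrt{T\ln N}$ for smooth confidence levels and, at long
horizons, order $N$ for sleeping experts. In particular, the classical rate for shifting
experts holds with the range measured only where the comparator is active.
(3) If the experts announce forecasts and the loss function is convex and Lipschitz, we
obtain a second-order bound on every time interval with no additional term.
No assumptions are made about the size or the origin of the data.
\end{abstract}

\section{Introduction}

We work in the Hedge setting of \citet{FS97} with $N\ge2$ experts who report their
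confidence. At each step $t=1,\dots,T$ the learner receives a nonzero vector
$\bp_t\in[0,1]^N$ of confidence levels and chooses a probability vector $\bw_t$. Then it
receives a loss vector $\bl_t\in\mathbb R^N$ and suffers the loss $h_t=(\bw_t\cdot\bl_t)$.
The excess loss and the confidence regret with respect to an expert $i$ are
\[
r_{i,t}=p_{i,t}(h_t-l_{i,t}),\qquad R_i=\sum_{t=1}^T r_{i,t}.
\]
The expert is active if $p_{i,t}>0$. Levels in $\{0,1\}$ give the sleeping experts of
\citet{FSSW97}, and smooth levels were introduced by \citet{BM07}.When the best expert changes over time, the comparator is a composite expert
$\bi=(i_1,\dots,i_T)$ with at most $k$ switches \citep{HW98}. Its regret is
$R_\bi=\sum_t r_{i_t,t}$. For bounded losses and full confidence, \citet{PHMH24} attain the
optimal order of this regret for all segmentations at once.

Algorithms that need no bound on the losses were given by \citet{CMS07} and
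\citet{REGK14}. \citet{VT19} extended the AdaHedge algorithm of the latter paper to shifting
experts with confidence. They proved
\begin{equation}\label{eq:VT}
R_\bi=O\Bigl((k+1)\ln T\,\Bigl(\sqrt{\ln N\,\textstyle\sum_t s_t^2}+S_T\ln N\Bigr)\Bigr),
\end{equation}
where $s_t$ is the range of the losses at step $t$ and $S_T=\max_t s_t$. The right-hand side
counts every step, including those at which the comparator sleeps.

The leading term can be tied to the comparator. For bounded losses, \citet{GSE14} obtained
bounds in terms of $\sum_t r_{i,t}^2$. For an unknown range, \citet{MKE19} obtained, up to
logarithmic factors,
\begin{equation}\label{eq:MKE}
R_i\lesssim\sqrt{\textstyle\sum_t r_{i,t}^2}+S_T
\end{equation}
(see also \citealt{CLW21}). The term $S_T$ is still global. Suppose that electricity
consumption is volatile in winter and calm in summer. Then the guarantee for a summer
specialist is governed by the worst winter day.

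Several lines of work address this term. \citet{MKE19} ask when one can benefit from large
ranges being rare. \citet{ESKK21} filter out a prescribed number of outlying steps.
Multi-scale algorithms \citep{BDHN19,CLW21} give each expert its own range, but these
individual ranges must be supplied in advance. \citet{MEH25} showed that $S_T$ can dominate
the whole bound for heavy-tailed losses. They and \citet{SI26} obtain rates without it under
moment conditions on all the experts.

We ask for the best bound that holds for arbitrary losses and involves only quantities that
concern the comparator. The answer is stated in terms of $\|\bx\|_{(K)}$, the sum of the $K$
largest absolute values of the coordinates of $\bx$. Other notation is collected in
Table~\ref{tab}.

Our first result treats bounds that depend only on the vector $\br_i=(r_{i,t})_{t\le T}$.
The algorithm LocalHedge-1 guarantees, for all experts simultaneously,
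\[
R_i\le(1+\eps)\|\br_i\|_{(K)}
+O\bigl(\sqrt{\ln(NT)}\,\|\br_i\|_2+\eps^{-1}\ln(NT)\,\|\br_i\|_\infty\bigr),
\qquad K=\sqrt{2(N-1)T}+N.
\]
We show that this $K$ is optimal up to an additive term $2N$. We also show that the
right-hand side is, up to a logarithmic factor, the least attainable symmetric norm at every
vector $\br_i$. As a consequence, deleting $S_T$ from (\ref{eq:MKE}) costs exactly the factor
$(1+o(1))(2(N-1)T)^{1/4}$ as $T/N\to\infty$.

Our second result allows the bound to use also the weighted ranges
$\sigma_{i,t}=p_{i,t}s_t$, which vanish while the expert sleeps. The optimal $K$ then drops
to $\Theta(\sqrt{T\ln N})$. For sleeping experts and $T\ge N^2$ it is $\Theta(N)$, so smooth
confidence levels are strictly harder than binary ones. For shifting experts we obtain
\[
R_\bi=O\bigl(\sqrt{(k+1)T\ln(NT)}\bigr)\max_t p_{i_t,t}s_t .
\]
In contrast, no algorithm satisfies (\ref{eq:VT}) with $s_t$ replaced by $p_{i_t,t}s_t$.

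Our third result concerns experts who announce forecasts, under a convex Lipschitz loss such
as the absolute loss used by \citet{VT19}. The algorithm LocalHedge-2 has regret bounded on
every interval through the distances between its forecasts and those of the comparator. No
sum of largest terms is needed.

Some ingredients are known. Our potentials are variants of those of \citet{CFH09} and
\citet{LS15}. Treating separately the steps at which the observed scale jumps is close to
the clipping of \citet{Cut19}, and intervals are represented by specialists as in
\citet{AKCV16}. Lower bounds based on a sudden large loss appear in unconstrained learning
\citep{CB17}. The counting problem behind the rate $\sqrt{T\ln N}$ is related to
deterministic apple tasting \citep{CM24}. The new device is to withhold all weight from some
experts for a controlled number of steps. This reduces the problem to a game with integer
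counters, which also yields the lower bounds.

Section~\ref{sec:alg} presents LocalHedge-1 and its guarantees, Section~\ref{sec:low} the
lower bounds, and Section~\ref{sec:for} the algorithm LocalHedge-2. The proofs of the theorems
are given in Appendices~\ref{app:main}--\ref{app:for}.

\begin{table}[t]
\centering\small
\begin{tabular}{ll}
\hline
$s_t$ & largest minus smallest loss of an active expert at step $t$\\
$r_{i,t}=p_{i,t}(h_t-l_{i,t})$ & excess loss\\
$\sigma_{i,t}=p_{i,t}s_t$ & weighted range\\
$\br_i,\ \bs_i\in\mathbb R^T$ & vectors of these quantities for an expert $i$\\
$\bs_\bi=(\sigma_{i_t,t})_{t\le T}$ & weighted ranges of a composite expert\\
$\bx^I$ & the vector $\bx$ with the coordinates outside $I$ set to zero\\
$\|\bx\|_{(K)}$ & sum of the $\lfloor K\rfloor$ largest numbers $|x_t|$ (of all, if $K\ge T$)\\
$\one_S$,\ \ $[x]_+$ & indicator vector of a set $S$,\ \ $\max\{x,0\}$\\
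$\Lambda=8\ln(5NT)$ & logarithmic factor\\
\hline
\end{tabular}
\caption{Notation}\label{tab}
\end{table}

\section{Online loss allocation algorithm}\label{sec:alg}

For each expert the algorithm divides the steps into regular and exceptional ones. The regret
$A_i$ accumulated at regular steps is controlled by a potential. This works as long as no
expert with positive weight has $r_{i,t}<-\rho_i$, where the tolerance $\rho_i$ is computed
from the history of that expert. If this does happen, we say that the expert fails, and the
step becomes exceptional for everybody.

Failures can be frequent. To limit their effect, a set $X_t$ of experts is excluded from the
weighting at step $t$, and the step is exceptional for them. An expert that has just failed
can afford exclusion, because the size of its failure covers all its earlier exceptional steps.

The algorithm has a parameter $\eps\in(0,1]$ and uses one of three exclusion rules, which are
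described below. The rule specifies the set $X_t$, a size $b_{i,t}\ge|r_{i,t}|$ of each step,
and the update of the integer counters $n_i$ and $\kappa$.

\medskip\noindent\textbf{LocalHedge-1}
{\small\smallskip\hrule\smallskip
\noindent Set $A_i=E_i=V_i=B_i=n_i=0$ for all $i$, and $\kappa=0$.\\
FOR $t=1,\dots,T$\\
Receive $\bp_t$. Compute
\[
\rho_i=\sqrt{V_i/\Lambda+(\eps E_i/\Lambda)^2+4B_i^2},\qquad W_i=\Lambda\rho_i^2,
\]
and choose $X_t$ by the exclusion rule.\\
Put $u_i=(A_i/W_i)\exp(A_i^2/(8W_i))$ if $A_i>0$ and $i\notin X_t$, and $u_i=0$ otherwise.\\
Predict with $w_{i,t}\propto p_{i,t}u_i$. If all these products vanish, use
$w_{i,t}\propto p_{i,t}$.\\
Receive $\bl_t$. An expert $i$ \emph{fails} if $u_i>0$ and $r_{i,t}<-\rho_i$. The step is an
\emph{alarm} if some expert fails. It is \emph{exceptional} for $i$ if it is an alarm or if
$i\in X_t$.\\
\textbf{Regret Update}\\
If the step is exceptional for $i$, add $[r_{i,t}]_+$ to $E_i$. Otherwise add $r_{i,t}$ to
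$A_i$.\\
\textbf{Scale Update}\\
For all $i$, add $r_{i,t}^2$ to $V_i$ and replace $B_i$ by $\max\{B_i,b_{i,t}\}$.\\
\textbf{Counter Update}\\
Update $n_i$ and $\kappa$ by the exclusion rule.\\
ENDFOR
\smallskip\hrule\medskip}

Only active experts receive weight, so $|r_{i,t}|\le\sigma_{i,t}$.

\smallskip\noindent\textbf{Rule A.}
Let $b_{i,t}=|r_{i,t}|$ and $X_t=\{i:n_i<\kappa\}$. After the step, reset $n_i$ to zero if
$i$ has failed. Otherwise increase $n_i$ by one if the step was exceptional for $i$. Then
replace $\kappa$ by $\max\{\kappa,n_1,\dots,n_N\}$.

\smallskip\noindent\textbf{Rule B.}
Let $b_{i,t}=\sigma_{i,t}$, $\mu=\ln(2N)$ and $\beta=\mu/(\kappa+\mu)$. List the active
experts in nondecreasing order of $\rho_i/p_{i,t}$. Let $X_t$ be the longest initial segment
of the list with $\sum_{i\in X_t}e^{\beta n_i}\le2N$. If the step is not an alarm, increase
$n_i$ by one for $i\in X_t$. If it is an alarm, reset $n_i$ to zero for all $i$ with
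$\sigma_{i,t}>\rho_i$, and increase $\kappa$ by one.

\smallskip\noindent\textbf{Rule C.}
Let $b_{i,t}=\sigma_{i,t}$ and $X_t=\emptyset$. The counters are not used.

\smallskip
A step takes $O(N\ln N)$ operations, and the horizon is used only in $\Lambda$. The
predictions do not change if all losses are multiplied by a positive constant, or if a
constant depending on the step is added to them.

\begin{theorem}\label{th:up}
Let $J$ be the number of alarms. For all losses, all confidence levels and every expert $i$,
LocalHedge-1 satisfies the following bounds.

(A) With Rule A and $K=\min\{J,\ \sqrt{2(N-1)T}+N\}$,
\begin{equation}\label{eq:A}
R_i\le\sqrt\Lambda\,\|\br_i\|_2+\frac{4\Lambda}{\eps}\|\br_i\|_\infty+(1+\eps)\|\br_i\|_{(K)}.
\end{equation}

(B) With Rule B and $K=\min\{2J+\ln(2N)+1,\ 8\sqrt{T\ln(2N)}\}$,
\begin{equation}\label{eq:B}
R_i\le\sqrt\Lambda\,\|\br_i\|_2+\frac{4\Lambda}{\eps}\|\bs_i\|_\infty+(1+\eps)\|\br_i\|_{(K)}.
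\end{equation}

(C) With Rule C, if all confidence levels belong to $\{0,1\}$,
\begin{equation}\label{eq:C}
R_i\le\sqrt\Lambda\,\|\br_i\|_2+2\Lambda\|\bs_i\|_\infty+2(1+\eps)\|\bs_i\|_{(N)}.
\end{equation}
The same bounds hold for the regret and the vectors restricted to any interval $[1,t]$,
$t\le T$.
\end{theorem}

An alarm requires some expert to more than double its previous record of $b_{i,t}$. Hence $K$
is small on data with few such jumps. In the worst case, (\ref{eq:B}) with $\eps=1$ and the
trivial bound $R_i\le T\|\bs_i\|_\infty$ give
\begin{equation}\label{eq:zero}
R_i=O\bigl(\sqrt{T\ln(NT)}\bigr)\max_t p_{i,t}s_t .
\end{equation}
Losses incurred while the expert sleeps play no role here, however large they are.

The theorem extends to intervals and to shifting experts.

\begin{corollary}\label{cor:shift}
(i) Let $\Lambda'=8\ln(5NT^2)$ and $K=8\sqrt{T\ln(2NT)}$. There is an algorithm with
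$O(NT\ln(NT))$ operations per step such that, for every expert $i$ and every interval $I$,
\[
\sum_{t\in I}r_{i,t}\le\sqrt{\Lambda'}\,\|\br_i^I\|_2+4\Lambda'\|\bs_i^I\|_\infty
+2\|\br_i^I\|_{(K)}.
\]
The regret of any composite expert is at most the sum of these bounds over its segments.

(ii) For each $k$ there is an algorithm such that, for every composite expert with at most $k$
switches,
\[
R_\bi=O\bigl(\sqrt L\,\|\bs_\bi\|_2+L\|\bs_\bi\|_\infty+\|\bs_\bi\|_{(\lceil\sqrt{LT}\rceil)}\bigr),
\qquad L=(k+1)\ln(NT).
\]
In particular, $R_\bi=O(\sqrt{LT})\max_tp_{i_t,t}s_t$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:up}(B) with $\eps=1$ to virtual experts. At each step a virtual expert
follows an original expert, has its loss, and passes its weight to it.

For (i), take the $NT$ pairs $(i,\tau)$. The pair follows $i$, with confidence $p_{i,t}$ for
$t\ge\tau$ and zero before. For $I=[\tau,t]$ use its bound at time $t$.

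For (ii), take all composite experts with at most $k$ switches. There are at most
$(NT)^{k+1}$ of them. When $L>T$, the last assertion follows from
$R_\bi\le T\|\bs_\bi\|_\infty$.
\end{proof}

The running time in part (ii) is exponential in $k$.

\section{Lower bounds}\label{sec:low}

A norm $F$ on $\mathbb R^T$ is called symmetric if it is invariant under permutations and sign
changes of the coordinates. It may depend on $N$ and $T$ in any way. The right-hand side of
(\ref{eq:A}), with the worst-case value of $K$, is a symmetric norm of $\br_i$. So is any
positive combination of $\ell_\alpha$-norms. As usual in the Hedge setting, algorithms are
deterministic. They may know $T$.

\begin{theorem}\label{th:lowA}
Let all confidence levels be equal to one, and let $F$ be a symmetric norm. Suppose that an
algorithm guarantees $R_i\le F(\br_i)$ for all losses and all $i$. Then, for every
$\bx\in\mathbb R^T$,
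\[
F(\bx)\ge\max\Bigl\{\|\bx\|_{(\lceil K_*\rceil)},\ \frac{\|\bx\|_2}{\sqrt8}\Bigr\},
\qquad K_*=\sqrt{N^2+2(N-1)T}-N .
\]
\end{theorem}

The number $K_*$ is at least $\sqrt{2(N-1)T}-N$ and has order $\min\{T,\sqrt{NT}\}$. Hence the
bound (\ref{eq:A}) with $\eps=1$ is at most $O(\ln(NT))\,F(\br_i)$ for every attainable $F$ and
every vector $\br_i$. For $\ell_\alpha$-norms the two theorems agree even in the leading
constant.

\begin{corollary}\label{cor:lp}
Let $C_\alpha(N,T)$ be the infimum of the numbers $C$ for which some algorithm guarantees
$R_i\le C\|\br_i\|_\alpha$ for all losses and all $i$. For fixed $1<\alpha<\infty$ and
$T/N\to\infty$,
\[
C_\alpha(N,T)=(1+o(1))\bigl(2(N-1)T\bigr)^{\frac{\alpha-1}{2\alpha}} .
\]
If also $N/\ln T\to\infty$, then $C_\infty(N,T)=(1+o(1))\sqrt{2NT}$.
\end{corollary}

\begin{proof}
Theorem~\ref{th:lowA}, applied to an indicator vector, gives $C_\alpha\ge K_*^{1-1/\alpha}$.
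Let $K=\sqrt{2(N-1)T}+N$. By (\ref{eq:A}) and H\"older's inequality,
\[
C_\alpha\le(1+\eps)K^{1-1/\alpha}+\sqrt\Lambda\,T^{[1/2-1/\alpha]_+}+4\Lambda/\eps .
\]
Take $\eps=1/\ln T$. Both $K$ and $K_*$ are $(1+o(1))\sqrt{2(N-1)T}$, and $\Lambda=O(\ln T)$.
Under the stated conditions the last two terms are $o(K^{1-1/\alpha})$.
\end{proof}

Thus, when the regret to each expert is measured in units of its own largest excess loss, the
minimax rate is $\sqrt{NT}$ rather than $\sqrt{T\ln N}$, although all losses are observed.

The proof of Theorem~\ref{th:lowA} uses rapidly growing losses. This is unavoidable, since
$K\le J$ in (\ref{eq:A}). The next theorem needs only losses in $[0,1]$.

\begin{theorem}\label{th:lowB}
Let $F$ and $F'$ be symmetric norms. Consider losses in $[0,1]$, and let expert $1$ always have
confidence one.

(i) Let $N\ge3$ and $D=(k+1)\lfloor\log_2(N-1)\rfloor$. Suppose that an algorithm guarantees
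$R_1\le F(\bs_1)$, and $R_\bi\le F'(\bs_\bi)$ for all composite experts with at most $k$
switches. Then for every integer $K$ with $D\le K\le T/3$,
\[
F\ge\tfrac12\|\cdot\|_{(K)}\qquad\text{or}\qquad
F'\ge\tfrac12\|\cdot\|_{(\lceil DT/(12K)\rceil)} .
\]
In particular, if $F=F'$ and $T\ge12D$, then $F\ge\frac12\|\cdot\|_{(\sqrt{DT/12})}$.

(ii) Suppose that an algorithm guarantees $R_i\le F(\bs_i)$ for all $i$ whenever the confidence
levels belong to $\{0,1\}$. Then $F\ge\frac12\|\cdot\|_{(\min\{N-1,\sqrt T\})}$.

(iii) Let all confidence levels be equal to one. Suppose that an algorithm guarantees
$\sum_{t\in I}r_{i,t}\le F(\bs_i^I)$ for all $i$ and all intervals $I$. Then
$F\ge\frac12\|\cdot\|_{(\sqrt T)}$.
\end{theorem}

Part (i) with $k=0$ shows that the order $\sqrt{T\ln N}$ of $K$ in (\ref{eq:B}) is optimal.
Part (ii) does the same for the number $N$ in (\ref{eq:C}) when $T\ge N^2$. For general $k$,
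part (i) matches Corollary~\ref{cor:shift}(ii), except that it has $\ln N$ in place of
$\ln(NT)$.

The theorem also explains why the sleeping steps appear in (\ref{eq:VT}). Suppose that an
algorithm keeps the AdaHedge-type guarantee $R_1\le C\sqrt{\ln N\sum_ts_t^2}$. The first
alternative in (i) is false for $K>4C^2\ln N$. Taking $k=0$ and $T$ large, we get
$F'\ge c\|\cdot\|_1$, where $c>0$ depends only on $C$. Up to a constant, this is the trivial
bound.

Similarly, by part (iii), a bound $C\sqrt{\sum_{t\in I}s_t^2}$ valid on all intervals requires
$C=\Omega(T^{1/4})$, already for two experts. Corollary~\ref{cor:shift}(i) attains this order up
to a logarithmic factor.

\section{Aggregation of expert forecasts}\label{sec:for}

Now let the experts announce forecasts $c_{i,t}$ in a normed space, together with their
confidence levels. The learner announces a forecast $\gamma_t$, and then an outcome $\omega_t$
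is revealed. The losses are $l_{i,t}=\lambda(\omega_t,c_{i,t})$ and
$a_t=\lambda(\omega_t,\gamma_t)$. We assume that $\lambda(\omega,\cdot)$ is convex and
$G$-Lipschitz for every $\omega$. The absolute loss and its asymmetric variants are examples.
Forecasts and outcomes are unbounded.

The learner now knows the bound $Gp_{i,t}\|\gamma_t-c_{i,t}\|$ on the excess loss before the
outcome arrives, and it can hedge both signs of the excess loss. Data observed before
prediction were used to obtain scale invariance for linear models by \citet{KKW19}. Related
scale-invariant bounds for one-dimensional self-normalized martingales are due to
\citet{CQRZ26}.

Let $\psi(z)=\exp(\max\{z,1\}^2/4)$ and $\Psi(A,W)=\psi(A/\sqrt W)$, where $0/0=0$.

\medskip\noindent\textbf{LocalHedge-2}
{\small\smallskip\hrule\smallskip
\noindent Set $A_i=W_i=0$ for all $i$.\\
FOR $t=1,\dots,T$\\
Receive the forecasts $c_{i,t}$ and the levels $p_{i,t}$. Define
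\begin{gather*}
d_i(b)=\tfrac12\bigl(\Psi(A_i+b,W_i+b^2)-\Psi(A_i-b,W_i+b^2)\bigr),\\
f_t(\gamma)=\sum_{i:\,c_{i,t}\ne\gamma}d_i\bigl(p_{i,t}\|\gamma-c_{i,t}\|\bigr)
\frac{\gamma-c_{i,t}}{\|\gamma-c_{i,t}\|}.
\end{gather*}
Predict with a point $\gamma_t$ of the convex hull of the active forecasts such that
$\|f_t(\gamma_t)\|\le1$.\\
Receive $\omega_t$ and take a subgradient $g_t$ of $\lambda(\omega_t,\cdot)/G$ at $\gamma_t$.\\
\textbf{Regret and Scale Update}\\
Put $v_{i,t}=p_{i,t}(\gamma_t-c_{i,t})$. Add $\langle g_t,v_{i,t}\rangle$ to $A_i$ and
$\|v_{i,t}\|^2$ to $W_i$.\\
ENDFOR
\smallskip\hrule\medskip}

The function $f_t$ is continuous and has a zero in the convex hull (Appendix~\ref{app:for}).
For real forecasts, $\gamma_t$ can be found by bisection.

\begin{theorem}\label{th:for}
Run LocalHedge-2 on the $NT$ virtual experts $(i,\tau)$ of Corollary~\ref{cor:shift}(i). Then,
for every expert $i$ and every interval $I$,
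\[
\sum_{t\in I}p_{i,t}(a_t-l_{i,t})\le
2G\sqrt{\ln(3NT^2)\sum_{t\in I}p_{i,t}^2\|\gamma_t-c_{i,t}\|^2}.
\]
Consequently, for every $k$ and every sequence of probability vectors
$\mathbf q_1,\dots,\mathbf q_T$ with at most $k$ switches,
\[
\sum_{t,i}q_{i,t}p_{i,t}(a_t-l_{i,t})\le
2G\sqrt{(k+1)\ln(3NT^2)\sum_{t,i}q_{i,t}p_{i,t}^2\|\gamma_t-c_{i,t}\|^2}.
\]
\end{theorem}

These bounds contain neither the outcomes nor the steps at which the comparator sleeps. They do
not contradict Theorem~\ref{th:lowB}, because they are stated in terms of distances between
forecasts, which are visible in advance.

\section{Conclusion}

The global range can be removed from regret bounds for arbitrary losses. In the allocation
setting, the price is the sum of the $K$ largest terms associated with the comparator. The
optimal $K$ is $\sqrt{2(N-1)T}+O(N)$ for excess losses. For weighted ranges it is
$\Theta(\sqrt{T\ln N})$ with smooth confidence levels and, at long horizons, $\Theta(N)$ with
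binary ones. In the forecasting setting with a Lipschitz loss, no such sum is needed.

Some questions remain open. For shifting experts our upper and lower bounds on $K$ differ by the
factor $\sqrt{\ln(NT)/\ln N}$, and the algorithm with the optimal dependence on $k$ is not
efficient. We have also not determined the optimal logarithmic factors in the remaining terms of
Theorem~\ref{th:up}.

\appendix

\section{Main lemma}\label{app:main}

The following lemma holds for each of the three exclusion rules.

\begin{lemma}\label{lem:main}
After every step of LocalHedge-1, the regret accumulated so far satisfies
\begin{equation}\label{eq:main}
R_i\le\sqrt{\Lambda V_i}+2\Lambda B_i+(1+\eps)E_i .
\end{equation}
\end{lemma}

\begin{proof}
Put $z_i=A_i/\sqrt{W_i}$. If $W_i=0$, then $A_i=0$, and we put $z_i=0$. Let
$\phi(z)=\exp([z]_+^2/8)$ and $\Phi=\sum_i\phi(z_i)$. We prove by induction that
$\Phi\le N+4Nt$ after step $t$. Since $N+4Nt\le5NT=e^{\Lambda/8}$, this implies
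\begin{equation}\label{eq:z}
z_i\le\sqrt\Lambda\quad\text{for all }i.
\end{equation}
Initially $\Phi=N$. Fix a step $t$, and let primes denote the values after it. The quantities
$E_i$ and $B_i$ do not decrease, so $W_i'\ge W_i+r_{i,t}^2$.

If the step is exceptional for $i$, then $A_i'=A_i$ and hence $\phi(z_i')\le\phi(z_i)$. In
particular, $\Phi$ does not increase at an alarm. Suppose that the step is not an alarm. We
claim that
\begin{equation}\label{eq:step}
\phi(z_i')\le\phi(z_i)+\tfrac14u_ir_{i,t}+4\quad\text{for all }i.
\end{equation}
For $i\in X_t$ this holds because $u_i=0$. If $i\notin X_t$ and $A_i\le0$, then $u_i=0$ and
$z_i'\le1$, so it holds again.

In the remaining case write $z=z_i>0$, $x=r_{i,t}/\sqrt{W_i}$ and $y=zx$. Then
$u_ir_{i,t}=y\phi(z)$. The expert has not failed, so $x\ge-1/\sqrt\Lambda$, and (\ref{eq:z})
gives $y\ge-1$. Moreover,
\[
[z_i']_+^2\le\frac{(z+x)^2}{1+x^2}=z^2+\Delta,
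\qquad\Delta=1-\frac{(1-y)^2}{1+x^2}\le1 .
\]
We must show that $\phi(z)e^{\Delta/8}\le\phi(z)(1+y/4)+4$.

If $z^2\le8$, the left-hand side is at most $e^{9/8}<4$. If $y\ge1$, then
$e^{\Delta/8}\le e^{1/8}<1+y/4$. Finally, let $z^2>8$ and $|y|\le1$. Using
$1/(1+x^2)\ge1-x^2$ and $x^2\le y^2/8$, we obtain
\[
\Delta\le2y-y^2+(1-y)^2x^2\le2y-y^2/2 .
\]
Hence $\Delta/8\le y/4-(y/4)^2\le\ln(1+y/4)$. This proves (\ref{eq:step}).

By the choice of $\bw_t$,
\[
\sum_iu_ir_{i,t}=\sum_iu_ip_{i,t}(h_t-l_{i,t})=0 .
\]
This is also true when all the products $u_ip_{i,t}$ vanish. Summing (\ref{eq:step}) over $i$
completes the induction.

By (\ref{eq:z}),
$A_i\le\sqrt{\Lambda W_i}=\Lambda\rho_i\le\sqrt{\Lambda V_i}+\eps E_i+2\Lambda B_i$.
Since $R_i\le A_i+E_i$, the bound (\ref{eq:main}) follows.
\end{proof}

\section{Bounds for the exceptional steps}\label{app:count}

We finish the proof of Theorem~\ref{th:up} by estimating $E_i$. We argue at time $T$. The same
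arguments apply at any earlier time.

Under Rules A and B, the counter $n_i$ is reset only at steps $\tau$ with $b_{i,\tau}>\rho_i$.
Just before such a step, $E_i\le\Lambda\rho_i/\eps\le\Lambda b_{i,\tau}/\eps$. Consider the steps
from the last reset of $n_i$ onwards, or all steps if there was no reset. If $E_i$ increases at
no more than $K$ of them, then at the end
\[
E_i\le\Lambda B_i/\eps+\|\br_i\|_{(K)} .
\]
Substitute this in (\ref{eq:main}) and use $2+(1+\eps)/\eps\le4/\eps$. This gives (\ref{eq:A})
and (\ref{eq:B}), once $K$ is estimated.

\medskip\noindent\textbf{Rule A.}
At a failure of $i$ we have $r_{i,t}<0$, so $E_i$ does not increase. After the last failure
there are $n_i\le\kappa$ exceptional steps. It therefore suffices to bound the final value of
$\kappa$.

At a step that is not an alarm, only counters smaller than $\kappa$ increase. So $\kappa$ grows
only at alarms, by one at a time, and $\kappa\le J$.

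Let $t_m$ be the step at which $\kappa$ becomes equal to $m$, and let $j_m$ be an expert that
fails at this step. This expert was not excluded, so its counter drops from $m-1$ to $0$. We
claim that
\begin{equation}\label{eq:gap}
t_{m+N-1}-t_m\ge m\qquad\text{for }1\le m\le\kappa-N+1 .
\end{equation}
Suppose first that $j_a=j_b$ for some $m\le a<b\le m+N-1$. The counter of this expert rises from
$0$ to $b-1\ge m$ between the steps $t_a$ and $t_b$. Otherwise $j_m,\dots,j_{m+N-1}$ are all the
$N$ experts. Then the expert whose counter equals $m+N-1$ after step $t_{m+N-1}$ was reset at
step $t_m$ or later. A counter grows by at most one per step, so (\ref{eq:gap}) holds in both
cases.

If $\kappa\ge N$, sum (\ref{eq:gap}) over $m$. Each difference $t_{a+1}-t_a$ is counted at most
$N-1$ times, so $(\kappa-N+1)^2/2\le(N-1)T$. In all cases $\kappa\le\sqrt{2(N-1)T}+N$.

\medskip\noindent\textbf{Rule B.}
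Here $\kappa$ counts the alarms. An excluded expert satisfies $e^{\beta n_i}\le2N$, that is,
$n_i\le\kappa+\mu$. So $n_i\le J+\mu+1$ at all times. An exceptional step is either an alarm or
a step at which $n_i$ grows. Hence we may take $K=2J+\mu+1$.

To bound $J$, consider
\[
\Gamma=\sum_{i=1}^N\frac{e^{\beta n_i}-1}{\beta}\ge0,
\]
which is initially zero. At a step that is not an alarm, $\Gamma$ increases by at most
$2N(e^\beta-1)/\beta\le4N$, because $\beta\le1$.

At an alarm, a failing expert $j$ is active, lies outside $X_t$, and satisfies
$\rho_j<|r_{j,t}|\le p_{j,t}s_t$. Let $X^+$ consist of $X_t$ and the next expert of the list.
Every $i\in X^+$ satisfies $\rho_i/p_{i,t}\le\rho_j/p_{j,t}<s_t$, so its counter is reset. By the
maximality of $X_t$, we have $\sum_{i\in X^+}e^{\beta n_i}>2N$ before the reset. The resets
therefore decrease $\Gamma$ by at least $N/\beta=N(\kappa+\mu)/\mu$. The subsequent decrease of
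$\beta$ cannot increase $\Gamma$, since $(e^{\beta n}-1)/\beta$ is nondecreasing in $\beta$.

As $\mu\ge1$, it follows that
\[
\frac{J^2}2\le\sum_{m=0}^{J-1}(m+\mu)\le4\mu T .
\]
If $\mu\le T$, then $2J+\mu+1\le2\sqrt{8\mu T}+2\mu\le8\sqrt{\mu T}$. If $\mu>T$, the total
number of steps is less than $\sqrt{\mu T}$. This proves part (B).

\medskip\noindent\textbf{Rule C.}
The exceptional steps are the alarms. Assign each alarm to one expert that fails at it. If step
$t$ is assigned to $j$, then $p_{j,t}=1$ and $s_t\ge|r_{j,t}|>\rho_j\ge2B_j$. Hence the range
more than doubles from each alarm assigned to $j$ to the next one.

Among the alarms assigned to $j$, consider those at which $i$ is active. Their ranges sum to at
most twice the largest of them. For different $j$ these largest ranges occur at different steps.
Thus $E_i\le2\|\bs_i\|_{(N)}$, and (\ref{eq:main}) gives (\ref{eq:C}).
\qed

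\section{Strategies of the adversary}\label{app:low}

The algorithm is deterministic, so the losses at step $t$ may be chosen as a function of $\bw_t$.
Recall that a symmetric norm is nondecreasing in the absolute value of each coordinate.

\begin{lemma}\label{lem:norm}
Let $F$ be a symmetric norm, $c>0$, and let $K\ge1$ be an integer. Suppose that for arbitrarily
small $\eta>0$ there are a set $S$ with $|S|\ge K$ and a vector $\mathbf y$ such that
$\|\mathbf y-\one_S\|_1\le\eta$ and $F(\mathbf y)\ge c|S|-\eta$. Then $F\ge c\|\cdot\|_{(K)}$.
\end{lemma}

\begin{proof}
There are finitely many sets $S$. By continuity, $F(\one_S)\ge cm$ for some $S$ of size $m\ge K$,
and hence for all sets of that size. Given $\bx$, keep its $m$ largest absolute values, set the
other coordinates to zero, and average over the permutations of the $m$ positions. None of these
operations increases $F$. So $F(\bx)\ge m^{-1}\|\bx\|_{(m)}F(\one_S)\ge c\|\bx\|_{(K)}$.
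\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lowA}]
Any numbers $r_{i,t}$ with $\sum_iw_{i,t}r_{i,t}=0$ can be realized as excess losses by putting
$l_{i,t}=-r_{i,t}$.

Fix $\eta>0$. For each expert the adversary keeps a counter $n_i$, initially $0$, and a unit
$c_i$, initially $1$. At step $t$, let $m$ be an expert with the largest counter. There are two
cases.

\emph{Case 1: $w_{j,t}>0$ for some $j\ne m$.} Fix such a $j$. For all $i\ne j$, put
$r_{i,t}=c_i$ and increase $n_i$ by one. Put $r_{j,t}=-\sum_{i\ne j}w_{i,t}c_i/w_{j,t}$ and reset
$n_j$ to zero. Choose a new unit $c_j>0$ so large that $\sum_{\tau\le t}|r_{j,\tau}|\le\eta c_j$.

\emph{Case 2: $w_{m,t}=1$.} Put $r_{m,t}=0$. For all $i\ne m$, put $r_{i,t}=c_i$ and increase
$n_i$ by one.

The largest counter never decreases, and it grows by one at each step of Case~1. Let $K$ be its
final value. The values lost in resets sum to at most $0+1+\dots+(K-1)\le K^2/2$. At every step
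$N-1$ counters grow. Therefore
\[
NK\ge\sum_in_i\ge(N-1)T-K^2/2,
\]
which gives $K\ge\lceil K_*\rceil$.

Let $i$ have final counter $K$ and final unit $c_i$. After its last reset, or from the start if
there was none, its excess loss equals $c_i$ on a set $S$ of $K$ steps and is zero at the other
steps. Thus $\|\br_i/c_i-\one_S\|_1\le\eta$ and $F(\br_i/c_i)\ge R_i/c_i\ge K-\eta$.
Lemma~\ref{lem:norm} gives the first bound.

For the second bound, fix $\bx$ and let $\xi_t$ be independent uniform signs. Put
$\theta_t=w_{2,t}/(w_{1,t}+w_{2,t})$, or $\theta_t=1/2$ if the denominator is zero. Let
\[
r_{1,t}=\xi_tx_t\theta_t,\qquad r_{2,t}=-\xi_tx_t(1-\theta_t),\qquad r_{i,t}=0\quad(i>2).
\]
Then $F(\br_i)\le F(\bx)$ for $i=1,2$. Also $\mathbb ER_1=\mathbb ER_2=0$ and
$R_1-R_2=\sum_t\xi_tx_t$. Khintchine's inequality states that
$\mathbb E|\sum_t\xi_tx_t|\ge\|\bx\|_2/\sqrt2$ \citep{Sza76}. Hence
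\[
F(\bx)\ge\mathbb E\max\{R_1,R_2\}=\tfrac12\mathbb E|R_1-R_2|\ge\|\bx\|_2/\sqrt8 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lowB}]
Fix $\delta\in(0,1)$. At every step of the constructions below, some expert other than $1$ is
active. The adversary uses two kinds of steps.
\begin{itemize}
\item If $w_{1,t}\ge1/2$, the step is \emph{calm}. Expert $1$ loses $\delta$ and all the others
lose $0$. Then $s_t=\delta$, $r_{1,t}\ge-\delta$, and $r_{i,t}\ge\sigma_{i,t}/2$ for $i\ne1$.
\item If $w_{1,t}<1/2$, the step is a \emph{shock}. Expert $1$ loses $0$ and all the others lose
$1$. Then $s_t=1$ and $r_{1,t}>1/2$.
\end{itemize}
Steps are grouped into stages. A stage ends at its first shock or after $\ell$ calm steps. In
the latter case the stage is called calm. When a construction stops, all remaining losses are
zero. If $S$ is the set of shocks, then
\begin{equation}\label{eq:shock}
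\|\bs_1-\one_S\|_1\le T\delta,\qquad F(\bs_1)\ge R_1\ge|S|/2-T\delta .
\end{equation}

\emph{Parts (ii) and (iii).}
Let $K=\min\{N-1,\lfloor\sqrt T\rfloor\}$ in (ii) and $K=\lfloor\sqrt T\rfloor$ in (iii). Play
$K$ stages with $\ell=K$. In (ii), the active experts of stage $m$ are $1$ and $m+1$.

Suppose that some stage $m$ is calm and occupies the interval $I$. Apply the assumed guarantee to
expert $m+1$ in (ii), and to expert $2$ on $I$ in (iii). It gives $F(\delta\one_I)\ge\delta K/2$,
that is, $F(\one_I)\ge K/2$. If no stage is calm, then (\ref{eq:shock}) holds with $|S|=K$. Let
$\delta\to0$ and apply Lemma~\ref{lem:norm}.

\emph{Part (i).}
Let $d=\lfloor\log_2(N-1)\rfloor$, $\ell=\lfloor T/(3K)\rfloor\ge T/(6K)$ and
$P=\lceil2K/D\rceil$. A block consists of $d$ stages, and a period consists of $k+1$ blocks,
that is, of $D$ stages. We play at most $P$ periods. They take at most $PD\ell\le3K\ell\le T$
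steps.

Label $2^d$ experts other than $1$ by the binary words of length $d$. The record of a block is
the word with $1$ for each calm stage and $0$ for each other stage. Consider a stage of period
$j$, and let $y$ be the record of the preceding stages of its block. The experts whose labels
begin with $y1$ receive confidence $\pi_j=\delta^{2(P-j)}$. All other experts except $1$ receive
confidence zero. Within a block, the expert labelled by the complete record is thus active
exactly during the calm stages.

Suppose that some period $j$ has at least $D/2$ calm stages. Then stop after this period. In each
of its blocks, let $\bi$ follow the expert labelled by the record of the block. Extend the first
of these experts back to time $1$ and the last one forward to time $T$. This composite expert has
at most $k$ switches. Let $S$ be the set of steps in the calm stages of period $j$, so that
$|S|\ge\ell D/2\ge DT/(12K)$. Before period $j$ we have
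$|r_{i_t,t}|\le\sigma_{i_t,t}\le\delta^2\pi_j$. Hence the vector
$\mathbf y=\bs_\bi/(\pi_j\delta)$ satisfies
\[
\|\mathbf y-\one_S\|_1\le T\delta,\qquad
F'(\mathbf y)\ge R_\bi/(\pi_j\delta)\ge|S|/2-T\delta .
\]
If there is no such period, there are more than $PD/2\ge K$ shocks, and (\ref{eq:shock}) holds
with $|S|\ge K$.

One of these two cases occurs for arbitrarily small $\delta$, and Lemma~\ref{lem:norm} gives the
corresponding alternative. For the last assertion of (i), take $K=\lfloor\sqrt{DT/12}\rfloor$.
\end{proof}

\section{Proof of Theorem~\ref{th:for}}\label{app:for}

Let the algorithm run on $n\ge2$ experts. The function $\psi$ is convex and nondecreasing, so
$d_i(b)\ge0$ for $b\ge0$.

We first show that the forecast exists. If $W_i=0$, then $A_i=0$, and $d_i\equiv0$ because
$\psi(1)=\psi(-1)$. If $W_i>0$, then $d_i$ is locally Lipschitz and $d_i(0)=0$. So $f_t$ is
continuous. On the convex hull of the active forecasts it has the form
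$\sum_i\alpha_i(\gamma)(\gamma-c_{i,t})$, where the sum is over the active experts and the
coefficients are nonnegative and bounded. For small $\eta>0$ the map
$\gamma\mapsto\gamma-\eta f_t(\gamma)$ therefore sends this hull into itself. By Brouwer's
theorem it has a fixed point, which is a zero of $f_t$.

Next we prove that, for all real $z$ and all $c,s\ge0$ with $c^2+s^2=1$,
\begin{equation}\label{eq:two}
\tfrac12\bigl(\psi(cz+s)+\psi(cz-s)\bigr)\le\psi(z)+1 .
\end{equation}
If $z\le\sqrt2$, then $cz\pm s\le\sqrt3$, and the left-hand side is at most
$e^{3/4}<e^{1/4}+1\le\psi(z)+1$. If $z>\sqrt2$, use $\psi(y)\le e^{y^2/4}+1$ and
$\cosh y\le e^{y^2/2}$. The left-hand side is then at most
\[
1+e^{(c^2z^2+s^2)/4}\cosh\frac{csz}2
\le1+\exp\Bigl(\frac{z^2}4+\frac{s^2(2-z^2)}8\Bigr)\le1+\psi(z).
\]

Fix a step and an expert with $b=\|v_{i,t}\|>0$. The state of the other experts does not change.
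Put $x=\langle g_t,v_{i,t}\rangle$. The dual norm of $g_t$ is at most one, so $x\in[-b,b]$. Use
the convexity of $\psi$, and then (\ref{eq:two}) with $z=A_i/\sqrt{W_i}$ and
$s=b/\sqrt{W_i+b^2}$. This gives
\[
\Psi(A_i+x,W_i+b^2)\le\Psi(A_i,W_i)+1+d_i(b)\frac xb .
\]
The last terms sum over $i$ to $\langle g_t,f_t(\gamma_t)\rangle\le1$. Hence, after every step,
\[
\sum_i\Psi(A_i,W_i)\le e^{1/4}n+(n+1)T\le3nT,
\qquad\text{and so}\qquad A_i\le2\sqrt{W_i\ln(3nT)} .
\]
By the convexity of the loss, $p_{i,t}(a_t-l_{i,t})\le G\langle g_t,v_{i,t}\rangle$. Take $n=NT$
and consider the virtual expert $(i,\tau)$ at time $t$. This gives the first bound for
$I=[\tau,t]$.

For the second bound, average the first one with the weights $q_{i,t}$ on each interval where
$\mathbf q_t$ is constant. Then sum over these intervals and apply the Cauchy--Schwarz
inequality.
\qed

\end{document}
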